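# NO PRESCRIBED LINEAR ITERATION CONVERGES WEAKLY TO FIXED POINTS OF ALL NONEXPANSIVE MAPPINGS IN ALL REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an iteration linear if each term is a combination, with real coefficients fixed in advance, of the starting point, the earlier terms and values of the mapping. Resolvent steps are allowed, and every point at which the mapping is evaluated counts as a term. We prove that every infinite-dimensional real Banach space with a Schauder basis, including $\ell_2$, has one equivalent norm in which every linear iteration fails to converge weakly to a fixed point for some nonexpansive mapping that has a fixed point. Inertial terms of any sign, size and memory are covered. The norm is neither strictly convex nor smooth.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 46B03.

*Keywords and phrases:* Nonexpansive mapping; inertial algorithm; weak convergence; reflexive Banach space; renorming.

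## 1. Introduction

Let $E$ be a real Banach space. A mapping $T:E\to E$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$. Its set of fixed points is denoted by $Fix(T)$.

By an *array* we mean a family $c=(c_{ni})_{0\le i\le n}$ of real numbers with $c_{nn}\ge0$. The associated *linear iteration* with starting point $u$ is
$$x_n=u+\sum_{i=0}^n c_{ni}(Tx_i-x_i),\qquad n\ge0. \tag{1}$$
Step $n$ is explicit if $c_{nn}=0$, and is a resolvent step otherwise. Any recursion whose terms are prescribed affine combinations of $u$, earlier terms and their images has this form. When $u=0$, the same is true for arbitrary linear combinations.

After listing all intermediate points, (1) therefore contains the processes of Mann [13] and Halpern [8], the S-iteration [1], and their versions with powers of $T$, over-relaxation and inertia. General frameworks of this kind are studied in Hilbert spaces in [5, 18].

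The classical convergence theorems use geometric properties of the norm:

– Mann's process converges weakly in uniformly convex spaces with a Fréchet differentiable norm (Reich [15]). So do the Cesàro means of the iterates (Bruck [4]).

– The resolvents of $I-T$ and Halpern's process converge strongly in uniformly smooth spaces (Reich [16], Shioji and Takahashi [17]).

Each result holds under suitable conditions on the parameters. In the other direction, strong convergence fails in Hilbert space for Mann's process [6], alternating projections [9], Cesàro means of firmly nonexpansive iterates [3] and the accelerated method FISTA [19].

Much effort has gone into finding algorithms for which reflexivity of the space is enough. Ali, Hamza and Harbau [2], for example, combine an inertial step, an S-iteration and a hybrid projection. In that approach the mappings satisfy a Bregman inequality in place of the norm inequality, and the projection step depends on the computed data. It is natural to ask whether some choice of averaging and inertial coefficients handles ordinary nonexpansive mappings in every reflexive space. The question is timely, since the fixed point property has now been announced for all reflexive spaces [14]. We do not use that result.

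In this paper we answer the question negatively for the sequence (1), even for weak convergence. A single renorming of any infinite-dimensional space with a basis defeats all arrays (Theorem 3.1).

The difficulty is that coefficients of arbitrary sign give no Fejér monotonicity and may amplify small errors without bound. We first show that convergence in finite-dimensional examples forces uniform estimates for certain *linear* recursions. We then build a nonlinear memory cell which, after finitely many steps, stays in a regime governed by those estimates. A chain of such cells passes a signal through infinitely many coordinates.

The idea of moving an orbit through successive coordinates comes from [6, 9]. Using a flat part of the unit sphere to produce weak divergence is in the spirit of Kohlberg and Neyman [11].

## 2. Preliminaries

For a sequence $f=(f_i)$ and an integer $M\ge0$, write
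$$(\Gamma f)_n=\sum_{i\le n}c_{ni}f_i,\qquad K_M=\max_{n\le M}\sum_{i\le n}|c_{ni}|.$$
For $s\ge0$ put $[t]_s=\max\{-s,\min(t,s)\}$. The symbols $\oplus_1$ and $\oplus_\infty$ denote direct sums with the sum norm and the maximum norm.

**Lemma 2.1.** *Let $T_0,T_1,\dots$ be nonexpansive self-mappings of a Banach space. Exactly one sequence satisfies*
$$x_n=u+\sum_{i\le n}c_{ni}(T_ix_i-x_i),\qquad n\ge0.$$
*If $\{x_n'\}$ corresponds to nonexpansive mappings $T_i'$ and the same $u$, then*
$$\|x_n'-x_n\|\le B_n\max_{i\le n}\|T_i'x_i-T_ix_i\|,$$
*where $B_n$ depends only on $c$ and $n$.*

*Proof.* With $\lambda=c_{nn}$, the $n$-th equation reads $(1+\lambda)x_n=v_n+\lambda T_nx_n$, where $v_n$ is determined by the earlier terms. The contraction principle gives a unique solution. If $\delta$ denotes the displayed maximum, subtraction gives
$$\|x_n'-x_n\|\le\lambda\delta+\sum_{i<n}|c_{ni}|\big(\delta+2\|x_i'-x_i\|\big).$$
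The estimate follows by induction. □

**Definition 2.2.** An index $m$ *repeats* an index $j<m$ if
$$\sum_{i<m}c_{mi}f_i+c_{mm}f_j=(\Gamma f)_j \tag{2}$$
for every real sequence $f$. An array is *reduced* if no index repeats another.

If $m$ repeats $j$, then $x_j$ solves the equation defining $x_m$. Hence $x_m=x_j$ in (1) for every nonexpansive $T$ and every $u$.

**Lemma 2.3.** *If $c$ is reduced, there is a $\frac12$-Lipschitz function $\sigma:\mathbb R\to\mathbb R$ for which the sequence $\{q_n\}$ generated by (1) from $0$ has pairwise distinct terms, none of them fixed by $\sigma$.*

*Proof.* Let $U_0$ be the complete metric space of bounded $\frac12$-Lipschitz functions, with the supremum distance. Let $U_m$ consist of those for which $q_0,\dots,q_{m-1}$ are distinct and not fixed. These sets are open by Lemma 2.1. By Baire's theorem, it suffices to show that $U_{m+1}$ is dense in $U_m$.

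We first make an observation. Suppose that $\sigma$ has Lipschitz constant less than $\frac12$ and that $q_0,\dots,q_l$ are distinct. Put $f_i=\sigma q_i-q_i$. Then every vector $(f_0',\dots,f_l')$ sufficiently near $(f_0,\dots,f_l)$ is the vector of residuals of some $\sigma'\in U_0$ near $\sigma$. Indeed, put $q_i'=(\Gamma f')_i$. Add to $\sigma$ the piecewise linear interpolant of the values $q_i'+f_i'-\sigma q_i'$ at the points $q_i'$, extended by constants. Its supremum norm and its Lipschitz constant tend to $0$ as $f'\to f$.

Now let $\sigma\in U_m$. After multiplication by a number close to $1$, its Lipschitz constant is less than $\frac12$. For $j<m$, the equality $q_m=q_j$ holds exactly when the residuals $f_0,\dots,f_{m-1}$ satisfy (2), which is a nontrivial linear equation. A small perturbation avoids these finitely many equations. A second one, with $l=m$, makes $f_0,\dots,f_m$ nonzero. □

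For the rest of this section, $Y$ is an infinite-dimensional Banach space and
$$X=\mathbb R\oplus_1Y,\qquad E=X\oplus_1\mathbb R.$$
In Lemmas 2.4–2.6 we assume that $c$ is reduced and has the following property.

**(H)** Whenever $T:E\to E$ is nonexpansive with $Fix(T)\ne\emptyset$, and a sequence (1) lies in a finite-dimensional subspace, that sequence converges to a fixed point of $T$.

Part (iii) of the next lemma adapts the classical category proof of Schur's theorem. It is related to the Schur property of Lipschitz-free spaces over countable compact sets [7].

**Lemma 2.4.** *Let $S:X\to X$ be a strict contraction with fixed point $z^*$. Suppose that a sequence $\{z_n\}$ generated by (1) for $S$ lies in a finite-dimensional subspace. For Lipschitz $\varphi:X\to\mathbb R$ with $\varphi(z^*)=0$, put $L_n\varphi=\sum_{i\le n}c_{ni}\varphi(z_i)$. Then:*

*(i) $z_n\to z^*$, and $\{L_n\varphi\}$ converges;*

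*(ii) $\sup_{n\ge i}|c_{ni}|<\infty$ for every $i$;*

*(iii) $\sup_n|L_n\varphi|\to0$ as $\sup|\varphi|\to0$, provided the Lipschitz constants stay bounded.*

*Proof.* (i) By scaling, assume that the Lipschitz constants of $S$ and $\varphi$ have sum at most $1$. Then $T(z,t)=(Sz,t+\varphi(z))$ is nonexpansive on $E$, and $Fix(T)=\{z^*\}\times\mathbb R$. With last coordinate starting at $0$, it generates $(z_n,L_n\varphi)$. Apply (H).

(ii) Take $\sigma$ and $q_n$ from Lemma 2.3, and apply (i) to $(q,y)\mapsto(\sigma q,0)$, starting from $0$. It follows that $q_n\to q^*$, the fixed point of $\sigma$. The $q_n$ are distinct and differ from $q^*$. Hence there are Lipschitz functions $\psi_i$ on $\mathbb R$ with
$$\psi_i(q_i)=1,\qquad \psi_i(q_n)=0\quad(n\ne i),\qquad \psi_i(q^*)=0. \tag{3}$$
For $\varphi(q,y)=\psi_i(q)$, part (i) says that $c_{ni}$ converges as $n\to\infty$.

(iii) Let $\mathcal K$ be the complete metric space of bounded $1$-Lipschitz functions on $X$ that vanish at $z^*$, with the supremum distance. Fix $\gamma>0$. By (i), the closed sets
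$$\mathcal K_m=\{\varphi\in\mathcal K:\ |L_n\varphi-L_m\varphi|\le\gamma\ \text{ for all } n\ge m\}$$
cover $\mathcal K$, so one of them has an interior point. The functions vanishing near $z^*$ are dense in $\mathcal K$, as the approximation $\varphi-[\varphi]_s$ shows. Thus there are $m$, $\varphi_0\in\mathcal K$ and $\rho>0$ such that $\varphi_0=0$ on the closed ball $B(z^*,\rho)$, and every element of $\mathcal K$ at distance at most $\rho$ from $\varphi_0$ belongs to $\mathcal K_m$.

If $\psi\in\mathcal K$ vanishes outside $B(z^*,\rho)$, then $\varphi_0+\psi\in\mathcal K$ and $\sup|\psi|\le\rho$. Consequently $|L_n\psi-L_m\psi|\le2\gamma$ for $n\ge m$.

Let $\varphi\in\mathcal K$ satisfy $\sup|\varphi|\le\delta$. The preceding estimate applies to
$$\psi(z)=[\varphi(z)]_{\max\{0,\rho-\|z-z^*\|\}}.$$
Both $|\psi|$ and $|\varphi-\psi|$ are at most $\delta$, and $\psi=\varphi$ on $B(z^*,\rho/2)$. The set $J=\{i:\|z_i-z^*\|>\rho/2\}$ is finite, and
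$$\sup_n|L_n\varphi|\le2\gamma+\delta K_m+\delta\sum_{i\in J}\sup_{n\ge i}|c_{ni}|.$$
Let $\delta\to0$ and then $\gamma\to0$. □

**Lemma 2.5.** *Fix $\varepsilon\in(0,1)$ and $M\ge0$. For $\theta\in\mathbb R$ and a real sequence $h$ supported in $\{0,\dots,M\}$, let $\xi=\xi(\theta,h)$ be the unique solution of*
$$\xi=\theta+\Gamma(h-\varepsilon\xi).$$
*Then $\xi_n\to0$. Moreover, $\sup_n|(\Gamma[\xi]_s)_n|\to0$ as $s\to0$, uniformly for $(\theta,h)$ in bounded sets.*

*Proof.* Choose linearly independent vectors $v,v_0,\dots,v_M\in Y$. If the $v_j$ are small enough, then
$$S(q,y)=\Big(\sigma q,\ (1-\varepsilon)y+\sum_{j\le M}\psi_j(q)v_j\Big)$$
is a strict contraction of $X$ with fixed point $(q^*,0)$. By (3), the sequence it generates from $(0,v)$ is
$$z_n=\Big(q_n,\ \xi_n(1,0)v+\sum_{j\le M}\xi_n(0,\mathbf 1_{\{j\}})v_j\Big).$$
Take functionals $v^*,v_j^*\in Y^*$ biorthogonal to the chosen vectors, and put
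$$\ell(q,y)=\theta v^*(y)+\sum_{j\le M}h_jv_j^*(y).$$
Then $\xi_n(\theta,h)=\ell(z_n)$. Apply Lemma 2.4(i), and then Lemma 2.4(iii) to $\varphi=[\ell]_s$. □

We now define the memory cell. For $0<\eta<\theta$ and $0<s\le\eta/2$, let
$$\Phi(p,a,b)=\Big(\max\{\min(p,b)-s,\ \min(a,b+s)\},\ \ \max\{b-s,\ \min(a,b+s),\ \theta-\eta\}\Big).$$
Both components are $1$-Lipschitz for the maximum norm. Write
$$(F^a,F^b)=\Phi(p,a,b)-(a,b),\qquad d=b-a,\qquad F^d=F^b-F^a.$$

The first component of $\Phi$ is the point nearest to $a$ in the interval $[\min(p,b)-s,\,b+s]$, which contains $b$. The second equals $\max\{b-[d]_s,\theta-\eta\}$. Therefore
$$|F^a|\le|d|,\qquad |F^b|\le\eta+|b-\theta|, \tag{4}$$
$$F^b=-[d]_s\qquad\text{if }|b-\theta|\le\eta/2, \tag{5}$$
$$F^a=d-[d]_s,\quad F^d=-d\qquad\text{if }|b-\theta|\le\eta/2\text{ and either }p\ge b\text{ or }|d|\le s. \tag{6}$$

For $\varepsilon\in(0,1)$ and a real *input sequence* $\{p_n\}$, consider
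$$(a_n,b_n)=(0,\theta)+\varepsilon\sum_{i\le n}c_{ni}\big(\Phi(p_i,a_i,b_i)-(a_i,b_i)\big). \tag{7}$$
By Lemma 2.1, this system has a unique solution, whose $n$-th term depends continuously on $p_0,\dots,p_n$. The next lemma says that a large input is stored in the cell, and that later changes of the input cannot remove it.

**Lemma 2.6.** *Suppose that $p_n\ge\theta+\eta$ for $n>M$ and that $\varepsilon K_M\le\frac13$. There is $s\in(0,\eta/2]$ with the following properties.*

*(i) The solution of (7) satisfies $|b_n-\theta|\le\eta/4$ for all $n$, and $d_n\to0$.*

*(ii) There are $M'$ and $\delta>0$ such that, for every input $\{p_n'\}$ with $|p_n'-p_n|\le\delta$ for $n\le M'$, the corresponding solution satisfies $a_n'\ge\theta-\eta$ for all $n>M'$. No condition is imposed on $p_n'$ for $n>M'$.*

*Proof.* (i) For the moment let $s\in(0,\eta/2]$ be arbitrary. By (4), the number $\beta=\max_{n\le M}|b_n-\theta|$ satisfies $\beta\le(\eta+\beta)/3$, so $\beta\le\eta/2$. In the same way, $\max_{n\le M}|a_n|\le\frac12\max_{n\le M}|b_n|$.

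Put $h_i=\varepsilon(F_i^d+d_i)$ for $i\le M$ and $h_i=0$ otherwise. As $s$ varies, $h$ remains in a bounded set. Define
$$\tilde d=\xi(\theta,h),\qquad \tilde b=\theta-\varepsilon\Gamma[\tilde d]_s,\qquad \tilde a=\tilde b-\tilde d.$$
By the definition of $h$ and by (5), these sequences agree with $d,b,a$ up to index $M$. By the uniformity in Lemma 2.5, we can choose $s$ so that $|\tilde b_n-\theta|\le\eta/4$ for all $n$.

For $n>M$ we then have $p_n\ge\tilde b_n$. By (5) and (6), the residuals at $(p_n,\tilde a_n,\tilde b_n)$ are $F^b=-[\tilde d_n]_s$ and $F^d=-\tilde d_n$. Hence $(\tilde a,\tilde b)$ solves (7), and so it equals $(a,b)$. Lemma 2.5 gives $d_n\to0$.

(ii) Choose $M'$ such that $|d_n|\le s/2$ for $n>M'$. For those $n$, (6) gives $F_n^a=0$ and $F_n^d=-d_n$. Let primes refer to the solution with input $\{p_n'\}$. For $i\le M'$ put
$$g_i=\varepsilon(F_i'^a-F_i^a),\qquad h_i'=\varepsilon(F_i'^d+d_i'-F_i^d-d_i),$$
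and put $g_i=h_i'=0$ otherwise. These finitely many numbers tend to $0$ with $\delta$. The sequences
$$\hat a=a+\Gamma g,\qquad \hat d=d+\xi(0,h'),\qquad \hat b=\hat a+\hat d$$
agree with $a',d',b'$ up to index $M'$.

The columns of $c$ are bounded by Lemma 2.4(ii), and each $\xi(0,\mathbf 1_{\{i\}})$ is bounded by Lemma 2.5. Thus, for small $\delta$,
$$|\hat d_n|\le s,\qquad |\hat b_n-\theta|\le\eta/2\qquad(n>M').$$
By (6), the residuals at these points are $F^a=0$ and $F^d=-\hat d_n$, whatever $p_n'$ may be. So $(\hat a,\hat b)$ solves (7) with input $\{p_n'\}$. By uniqueness,
$$a_n'=\hat b_n-\hat d_n\ge\theta-\eta/2-s\ge\theta-\eta\qquad(n>M').$$
□

The last lemma is used only in Sections 4 and 5.

**Lemma 2.7** ([10]). *Let $T$ be a nonexpansive self-mapping of a Banach space with a fixed point, and let $U=\frac12(I+T)$. If an orbit $\{U^nu\}$ is relatively compact, then it converges to a fixed point of $T$.*

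Such an orbit is always bounded, so the lemma applies whenever it lies in a finite-dimensional subspace.

## 3. Main results

**Theorem 3.1.** *Let $E$ be an infinite-dimensional real Banach space with a Schauder basis. There is an equivalent norm on $E$ with the following property.*

*For every array $c$, every infinite set $N$ of indices and every $u\in E$, there is a mapping $T:E\to E$, nonexpansive for this norm and with $Fix(T)\neq\emptyset$, such that one of the following holds for the sequence (1):*

*(a) $\{x_n\}$ lies in a finite-dimensional subspace and does not converge to a fixed point of $T$;*

*(b) $T$ has exactly one fixed point, and $\{x_n\}_{n\in N}$ is not weakly Cauchy.*

*In both cases, $\{x_n\}$ does not converge weakly to a fixed point of $T$.*

*Proof.* **Step 1.** We construct the norm.

Normalize the basis, and let $Z$ be the closed span of all its vectors except the first three. Group the coordinates of $z\in Z$ into consecutive *levels*
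$$z_0=a_0\in\mathbb R,\qquad z_k=(a_k,w_k)\in\mathbb R^2\quad(k\ge1).$$
Let $\|z\|_\infty$ be the supremum of the absolute values of the coordinates. It is at most a constant times $\|z\|$.

For $k\ge1$, let $\mathcal A_k$ be the set of linear operators on $Z$ which

– set all levels $j\le k-2$ equal to zero;

– leave level $k-1$ and all levels $j>k$ unchanged;

– replace each coordinate of level $k$ by a linear combination of $a_{k-1},a_k,w_k$ whose coefficients have absolute sum at most $1$.

Let $P$ be a finite product of such operators, and let $k$ be the largest index used. Then $P$ does not increase $\|\cdot\|_\infty$, and it leaves the levels above $k$ unchanged.

Moreover, the levels $j\le k-2$ of $Pz$ vanish. They vanish after a factor from $\mathcal A_k$ is applied. They then remain zero, because under each factor the new level $j$ depends linearly on levels $j-1$ and $j$ only.

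Thus $Pz$ is a tail of the expansion of $z$ plus at most four terms, each of norm at most $\|z\|_\infty$. The products $P$ are therefore uniformly bounded. Including the empty product, put
$$\|z\|_Z=\sup_P\max\{\|Pz\|,\|Pz\|_\infty\}.$$
This is an equivalent norm on $Z$. It dominates $\|\cdot\|_\infty$, and every member of every $\mathcal A_k$ has norm at most $1$ for it. Using the three remaining coordinates, renorm the original space as
$$E=\mathbb R\oplus_1Y\oplus_1\mathbb R,\qquad Y=Z\oplus_\infty\mathbb R.$$
This norm does not depend on $c$, $N$ or $u$.

**Step 2.** We reduce to the setting of Section 2.

Conjugating $T$ by a translation changes the starting point at will, so we may choose $u$. If (H) fails, we have alternative (a). Assume from now on that (H) holds.

Examine the indices $m=1,2,\dots$ in turn. If $m$ repeats a retained index $j$, delete row and column $m$, after adding that column to column $j$ in the later rows. This does not change the retained terms of (1).

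Each retained index $j$ is repeated only finitely often. To see this, take $v\ne0$, $Tx=(1-t)x+tv$ with $0<t<1$, and $u=0$. By (H), $x_n\to v$. Infinitely many repetitions would give $x_j=v$ for every $t$. However, $x_j\to0$ as $t\to0$, by Lemma 2.1.

We obtain an infinite reduced array. It generates a subsequence with the same set of terms, so it satisfies (H). The indices in $N$ correspond to infinitely many retained indices. It therefore suffices to prove (b) for a reduced array satisfying (H).

**Step 3.** We define the mappings.

For $k\ge1$ put
$$\eta_k=2^{-k-3},\qquad \theta_k=\tfrac12+4\eta_k,\qquad r_k=\theta_k-\eta_k,\qquad b_k=r_k+w_k.$$
Then $1\ge\theta_1+\eta_1$, and $r_{k-1}\ge\theta_k+\eta_k$ for $k\ge2$. Let $\Phi_k$ be the cell with parameters $\theta_k,\eta_k,s_k$, where $s_k\in(0,\eta_k/2]$ will be chosen later.

Define $R_k:Z\to Z$ as follows. It sets the levels $j\le k-2$ equal to zero, replaces $(a_k,b_k)$ by $\Phi_k(a_{k-1},a_k,b_k)$, and leaves all other levels unchanged.

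Each component of $\Phi_k$ is $1$-Lipschitz for the maximum norm. Hence, for any $z,z'$, there is $A\in\mathcal A_k$ with $R_kz-R_kz'=A(z-z')$. So $R_k$ is nonexpansive. Since $\Phi_k(0,0,r_k)=(0,r_k)$, we also have $R_k0=0$. In particular, for every choice of $s_k$,
$$\|R_kz-z\|_Z\le2\|z\|_Z. \tag{8}$$

The function $\chi(z)=\sup\{|a_j|:j=3,6,9,\dots\}$ is $1$-Lipschitz on $Z$. Given numbers $0<\varepsilon_j\le2^{-j}$, define for $1\le k\le\infty$
$$T_k\big(q,(z,\tau),t\big)=\Big(0,\ \Big(z+\sum_{1\le j\le k}\varepsilon_j(R_jz-z),\ \chi(z)\Big),\ 0\Big).$$
These mappings are nonexpansive on $E$ and fix $0$. By (8), $T_k\to T_\infty$ pointwise.

Let $u$ have coordinates $q=\tau=t=0$, $a_0=1$, and $(a_j,w_j)=(0,\eta_j)$ for $j\ge1$. Since $\sum\eta_j<\infty$, this is an element of $E$. Write $\{x_n^{(k)}\}$ for the sequence generated by $T_k$ from $u$.

Along both $\{x_n^{(k)}\}$ and $\{x_n^{(k+1)}\}$, level $k$ solves (7) with parameters $\theta_k,\eta_k,s_k,\varepsilon_k$. In each case the input is the coordinate $a_{k-1}$ of the same sequence. Note also that the levels below $k$ of $x_n^{(k)}$ do not depend on $s_k$.

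**Step 4.** We show that every fixed point of $T_k$ has $z_j=0$ for $j\le k-2$.

For such $j$, the number $\kappa_j=\sum_{j+2\le l\le k}\varepsilon_l$ is positive. The fixed point equation at level $0$ is $\kappa_0a_0=0$.

Suppose that $1\le j\le k-2$ and $z_{j-1}=0$. The equation at level $j$ is
$$(\varepsilon_j+\kappa_j)z_j=\varepsilon_j(R_jz)_j.$$
Since $\|(R_jz)_j\|_\infty\le\|z_j\|_\infty$, it follows that $z_j=0$. The same argument for $k=\infty$ gives $Fix(T_\infty)=\{0\}$.

**Step 5.** We choose $\varepsilon_k$, $s_k$ and increasing indices $n_k\in N$ by induction.

At each stage, the conclusions of Lemma 2.6 will hold for level $k$ of $\{x_n^{(k)}\}$. For $k=1$ the input is identically $1$. Choose $\varepsilon_1\le\frac12$ with $\varepsilon_1K_0\le\frac13$, and take $s_1$ from Lemma 2.6.

Let $k\ge2$, and let $M',\delta$ be given by Lemma 2.6(ii) for level $k-1$ of $\{x_n^{(k-1)}\}$. By (8) and Lemma 2.1, we can choose $\varepsilon_k\le2^{-k}$ so small that $\varepsilon_kK_{M'}\le\frac13$ and, for every $s_k$,
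$$\|x_n^{(k)}-x_n^{(k-1)}\|\le\min\{\delta,2^{-k-4}\}\qquad\text{for } n\le\max\{M',n_{k-1}\}. \tag{9}$$
Lemma 2.6(ii) now gives
$$a_{k-1}(x_n^{(k)})\ge r_{k-1}\ge\theta_k+\eta_k\qquad(n>M').$$
This input sequence does not depend on $s_k$. We may therefore choose $s_k$ by applying Lemma 2.6 to level $k$.

It remains to choose $n_k$, for any $k\ge1$. The sequence $\{x_n^{(k)}\}_n$ lies in a finite-dimensional subspace, because its levels above $k$ never move. By (H), it converges to a fixed point of $T_k$. Denote the $Z$-component of this point by $z^{(k)}$. Its $\tau$-coordinate is then $\chi(z^{(k)})$.

By Lemma 2.6(i), $a_k(z^{(k)})\ge\theta_k-\eta_k/4>\frac12$. Also $a_j(z^{(k)})=0$ for $j>k$ and, by Step 4, for $j\le k-2$. Thus
$$\chi(z^{(k)})>\tfrac12\ \text{ if }k\equiv0\pmod 3,\qquad \chi(z^{(k)})=0\ \text{ if }k\equiv2\pmod 3. \tag{10}$$
Choose $n_k\in N$, larger than the preceding indices, such that
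$$|\tau(x_{n_k}^{(k)})-\chi(z^{(k)})|\le\tfrac1{16}.$$

**Step 6.** We show that $T=T_\infty$ satisfies (b).

Let $\{x_n\}$ be its sequence. By Lemma 2.1, $x_n^{(j)}\to x_n$ as $j\to\infty$, for every $n$. Summing (9), we obtain
$$|\tau(x_{n_k})-\chi(z^{(k)})|\le\tfrac1{16}+\sum_{j>k}2^{-j-4}\le\tfrac18.$$
By (10), the continuous linear functional $\tau$ is at least $\frac38$ at infinitely many of the points $x_{n_k}$, and at most $\frac18$ at infinitely many others. Hence $\{x_n\}_{n\in N}$ is not weakly Cauchy. By Step 4, $T$ has exactly one fixed point. □

**Remark 3.2.** Theorem 3.1 differs from the counterexamples in [3, 6, 9, 19] in the following respects.

– Those examples concern particular methods and keep the Hilbert norm. Here the norm is changed once, and all arrays are treated. Anchored and implicit methods that converge strongly in Hilbert space are included.

– Weak convergence fails, and not only strong convergence.

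– The coefficients $c_{ni}$ with $i<n$ are subject to no sign, boundedness or summability condition.

**Remark 3.3.** The theorem has the following limits.

– The norm is neither strictly convex nor smooth. By [15, 17], it cannot be made uniformly smooth, or uniformly convex and Fréchet differentiable. We do not decide whether it can be made uniformly convex.

– Coefficients chosen from the computed data, hybrid projections, and averaging through a nonlinear gradient $\nabla f$ are outside (1). In particular, the theorem does not apply to the full algorithm of [2].

– Alternative (a) concerns the whole sequence of evaluation points. To deduce failure of a chosen output subsequence, one needs to know that, in finite dimensions, its convergence to a fixed point forces that of the other terms. This holds in Corollary 5.1. It need not hold for methods that keep restarting from $u$, and we make no claim about their outputs alone.

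## 4. An example

Both alternatives of Theorem 3.1 are needed. By Lemma 2.7, the process $x_{n+1}=\frac12(x_n+Tx_n)$ satisfies (H), so it can only fall under (b). The following elementary computation illustrates (a).

**Example 4.1.** On $\mathbb R\oplus_1\mathbb R$, let
$$T(q,t)=(0,\,t+h(q)),\qquad h(q)=-\frac{q\sin(\log|q|)}{\sqrt2},\qquad h(0)=0.$$
The function $h$ is $1$-Lipschitz. So $T$ is nonexpansive, and $Fix(T)=\{0\}\times\mathbb R$. Consider Halpern's process
$$x_0=u=(1,0),\qquad x_n=\frac{u+nTx_{n-1}}{n+1}.$$
Writing $x_n=(q_n,t_n)$, we have $q_n=1/(n+1)$ and $(n+1)t_n=nt_{n-1}+nh(1/n)$. Comparison with an integral gives
$$t_n=\frac1{\sqrt2\,(n+1)}\sum_{j=1}^n\sin(\log j)=\frac12\sin\Big(\log n-\frac\pi4\Big)+o(1).$$
Every point of $\{0\}\times[-\frac12,\frac12]$ is a cluster point of $\{x_n\}$.

## 5. Corollaries

In Corollaries 5.1–5.3, $E$ carries the norm of Theorem 3.1. It may be taken isomorphic to $\ell_2$, or to any $\ell_p$ or $L_p[0,1]$ with $1\le p<\infty$.

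The first corollary concerns an inertial S-type process modelled on [2], with ordinary linear combinations and with an optional anchor in place of the hybrid step.

**Corollary 5.1.** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ be bounded real sequences. Let $\{\lambda_n\}$, $\{\gamma_n\}$, $\{\delta_n\}$ be arbitrary real sequences, let $m_n$ be positive integers, and let $u\in E$. There is a nonexpansive $T:E\to E$ with $Fix(T)\ne\emptyset$ for which the sequence $\{x_n\}$ defined by*
$$\begin{cases}x_0=x_1=u;\\ w_n=x_n+\alpha_n(x_n-x_{n-1});\\ y_n=(1-\beta_n)w_n+\beta_nT^{m_n}w_n;\\ x_{n+1}=\delta_nu+(1-\delta_n)\big[(1-\lambda_n-\gamma_n)w_n+\lambda_nT^{m_n}y_n+\gamma_nT^{m_n}w_n\big]\end{cases}$$
*does not converge weakly to a fixed point of $T$.*

*Proof.* List the points $x_n$, $T^jw_n$ and $T^jy_n$, $0\le j\le m_n$, in the order of computation. This list has the form (1). Apply Theorem 3.1, with $N$ the set of positions of the $x_n$. Alternative (b) gives the conclusion directly.

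Under (a), suppose that $x_n$ converges weakly to $p\in Fix(T)$. The convergence is then in norm. Boundedness of $\alpha_n$ and $\beta_n$ gives $w_n\to p$ and $y_n\to p$. Since $\|T^jv-p\|\le\|v-p\|$ for all $v$ and $j$, the whole list converges to $p$. This contradicts (a). □

**Corollary 5.2.** *Fix $u\in E$, numbers $\lambda_n>0$ and real numbers $\mu_{ni}$, $i<n$. There is an operator $A=I-T$, with $T:E\to E$ nonexpansive and $A^{-1}0\ne\emptyset$, for which the proximal process*
$$x_n=(I+\lambda_nA)^{-1}\Big(u+\sum_{i<n}\mu_{ni}(x_i-u)\Big)$$
*does not converge weakly to a zero of $A$.*

*Proof.* By induction, the process has the form (1) with $c_{nn}=\lambda_n$. □

A summability matrix is called *regular* if it preserves the limits of convergent real sequences.

**Corollary 5.3.** *Let $(d_{nj})$ be a regular summability matrix with finitely supported rows. There is a nonexpansive $U:E\to E$ with exactly one fixed point such that the means $\sum_jd_{nj}U^j0$ do not converge weakly.*

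*Proof.* Put $U=\frac12(I+T)$. Interleave the iterates $U^j0$ and their means, placing each mean after the iterates that it uses. This list has the form (1) with $u=0$. Let $N$ be the set of positions of the means. Lemma 2.7 and regularity exclude alternative (a), so (b) holds. □

**Corollary 5.4.** *For a real Banach space $E$, the following are equivalent.*

*(i) $E$ is finite-dimensional.*

*(ii) For every equivalent norm on $E$ there is an array with the following property: for every closed subspace $C$, every nonexpansive $T:C\to C$ with $Fix(T)\neq\emptyset$ and every $u\in C$, the sequence (1) converges weakly to a fixed point of $T$.*

*Proof.* Lemma 2.7 shows that (i) implies (ii).

If $E$ is infinite-dimensional, it has an infinite-dimensional closed subspace $C$ with a basis [12, Theorem 1.a.5]. Let $D$ be the unit ball of the norm on $C$ given by Theorem 3.1. Choose $\rho>0$ with $\rho B_E\cap C\subset D$, where $B_E$ is the original unit ball. The Minkowski functional of $\operatorname{conv}(D\cup\rho B_E)$ is an equivalent norm on $E$ that extends the new norm of $C$. For this norm no array has the property in (ii). □

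## References

[1] R.P. Agarwal, D. O'Regan, D.R. Sahu, *Iterative construction of fixed points of nearly asymptotically nonexpansive mappings*, J. Nonlinear Convex Anal., **8** (2007), 61–79.

[2] B. Ali, A.M. Hamza, M.H. Harbau, *An inertial Bregman hybrid algorithm for approximating solutions of fixed point and variational inequality problem in real Banach spaces*, Mat. Vesnik, **74** (2022), 174–188.

[3] H.H. Bauschke, T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[4] R.E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math., **32** (1979), 107–116.

[5] P.L. Combettes, L.E. Glaudin, *Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, arXiv:1704.03563.

[6] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

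[7] P. Hájek, G. Lancien, E. Pernecká, *Approximation and Schur properties for Lipschitz free spaces over compact metric spaces*, Bull. Belg. Math. Soc. Simon Stevin, **23** (2016), 63–72.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[10] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc., **59** (1976), 65–71.

[11] E. Kohlberg, A. Neyman, *Asymptotic behavior of nonexpansive mappings in normed linear spaces*, Israel J. Math., **38** (1981), 269–275.

[12] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

[13] W.R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc., **4** (1953), 506–510.

[14] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, 2026, github.com/openai/math.

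[15] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., **67** (1979), 274–276.

[16] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[17] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125** (1997), 3641–3645.

[18] T. Yoon, E.K. Ryu, B. Grimmer, *H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms*, arXiv:2511.14915.

[19] *FISTA converges only weakly*, preprint, 2026, arXiv:2612.10287.
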